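# Learning the Noise Distribution in Sparse Regression: Polynomial-Time Rates and Statistical Query Limits for Every Number of Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse modal regression allows the noise to be skewed but assumes that it has a single mode. We study how the number of modes affects estimation of the noise distribution itself. With $N$ observations, $P$ features and sparsity $s$, let $\varepsilon=s\log(N\vee P)/N$. Suppose that the features are sub-Gaussian and well conditioned, and that the noise is independent of them and has a bounded density with at most $m$ modes. We show that a sequence of Lasso fits, which does not use $m$, recovers the empirical distribution function of the unobserved noise with uniform error

$$O(\varepsilon^{\gamma_m}),\qquad \gamma_m=\frac12+\frac1{4(2m-1)},$$

up to a translation if the features are not centered. We prove matching lower bounds for standard normal features when $s\le P^{1/2-\eta}$ and $N$ is at most polynomial in $P$. For one mode, the method is minimax optimal up to a constant. For every $m\ge2$, exhaustive search still attains the exponent $3/4$, but for large $s$ no algorithm making polynomially many statistical queries has an exponent above $\gamma_m$. A low-degree bound gives the same threshold. In these models, a gap between statistics and computation opens exactly when a second mode is allowed.

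## 1 Introduction

The Lasso (Tibshirani, 1996) estimates regression coefficients and leaves the shape of the noise aside. That shape is needed for prediction intervals, for tail probabilities and for checking a model. It matters most when the noise is skewed, because the mean, median and mode then differ.

Koyama et al. (2024) proposed to learn the coefficients and the shape together, using the mode-invariant skew-normal family of Fujisawa & Abe (2015). Their theory bounds the error of the scale and skewness estimates by $(\log N)^2\varepsilon^{1/2}$ in order. It assumes that the family is correct and that the skewness is bounded. In their data analysis, they measure skewness from held-out Lasso residuals. This raises a more basic question: how well can a tractable method learn the noise if we keep unimodality and drop the parametric family?

Residuals blur the noise by the error of the fit. The blur typically has width $\varepsilon^{1/2}$, and near a steep edge of a skewed density it biases the distribution function by the same order. We show that unimodality alone allows this to be reduced to $\varepsilon^{3/4}$ in polynomial time. We also determine the cost of each further mode.

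The table lists the exponent $\gamma$ in the rate $N^{-1/2}+\varepsilon^\gamma$. It refers to standard normal features, bounded noise densities and the regime (3) below.

| Number of modes | 1 | 2 | 3 | $m$ |
|---|---|---|---|---|
| Unrestricted computation | $3/4$ | $3/4$ | $3/4$ | $3/4$ |
| Proposed method, and statistical query limit for large $s$ | $3/4$ | $7/12$ | $11/20$ | $\frac{4m-1}{8m-4}$ |

The paper makes three contributions.

- We prove a smoothing inequality that bounds how much a density with $m$ modes can hide below a given resolution.
- We give an iterated Lasso that attains $\gamma_m$ for all $m$ at once under well-conditioned sub-Gaussian designs. The noise density must be bounded, but it needs no symmetry, continuity or moments.
- For standard normal features in the regime (3), we prove that $\gamma_1$ is optimal among all estimators. We also prove matching statistical query and low-degree lower bounds for every $\gamma_m$.

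Section 2 describes the method and earlier work. Section 3 states the results, Section 4 applies them to mode-invariant skew noise, and Section 5 concludes. The proofs are in the appendices.

## 2 Proposed Method

### 2.1 Noise Distribution

Let the noise $e$ have distribution function $F$ and bounded density $f$. Put $J:=2m-1$. We say that $f$ has **at most $m$ modes** if there are $z_1\le\dots\le z_J$ such that $f$ is nondecreasing on $(-\infty,z_1)$, nonincreasing on $(z_1,z_2)$, and so on alternately, ending nonincreasing on $(z_J,\infty)$.

We use the probability density and distribution function

$$\psi(z):=\frac3{2\pi}\Big(\frac{\sin z}{z}\Big)^4,\qquad \Psi(z):=\int_{-\infty}^z\psi .$$

The Fourier transform of $\psi$ is a cubic B-spline. It is twice continuously differentiable, positive on $(-4,4)$ and zero elsewhere. At resolution $h>0$, define

$$Q(h):=\sup_x\mathbb P(x\le e\le x+h),\qquad M(h):=\sup_x\Big|\mathbb E\,\psi'\Big(\frac{e-x}{h}\Big)\Big| .$$

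Thus $Q(h)$ is the largest mass of a window, and $M(h)$ measures the largest imbalance between adjacent windows. We often use $Q(ah)\le(1+a)Q(h)$ for $a\ge0$.

### 2.2 Problem Description

We observe $N\ge3$ independent copies $(X_n,y_n)$ of

$$y=X^\top\beta^0+e,\qquad X\in\mathbb R^P,\qquad \|\beta^0\|_0\le s,\tag{1}$$

where $1\le s\le P$ and $e$ is independent of $X$. Any intercept is included in $e$.

**Assumption 1.** *There is $K\ge1$ such that, for every unit vector $u$, the variable $U=u^\top(X-\mathbb EX)$ satisfies $\mathbb E\exp(U^2/K^2)\le2$ and $\mathbb EU^2\ge K^{-2}$.*

The features may be skewed or discrete, and their law is unknown. Let $F_N$ be the empirical distribution function of the unobserved $e_1,\dots,e_N$. We aim to reproduce $F_N$ in the supremum norm $\|\cdot\|_\infty$. Since $\mathbb E\|F_N-F\|_\infty\le CN^{-1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality, this also estimates $F$.

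### 2.3 Optimization

The method uses two scores and two thresholds,

$$\chi_1:=\Psi,\quad \tau_1:=A^2\varepsilon^{1/2},\qquad \chi_2:=\psi,\quad\tau_2:=A^3\varepsilon^{3/4},$$

where $A$ is a large constant. It maintains a bound $t$ on the coefficient error. The first score halves $t$ when some window holds enough mass. The second halves $t$ when adjacent windows are sufficiently unbalanced.

---

**Algorithm 1** Iterated Lasso for the noise distribution

**Require:** sparsity $s$, radius $R>0$, number of rounds $T\ge1$, constant $A$.

Set $b=0$ and $t=R$. Repeat the following at most $T$ times.

1. Put $h=At$ and $r_n=y_n-X_n^\top b$. For $i=1,2$, put $\hat a_i(x)=\frac1N\sum_n\chi_i'\big(\frac{r_n-x}{h}\big)$.
2. Let $i$ be the first index with $\max_{x\in t\mathbb Z}|\hat a_i(x)|\ge\tau_i$, and let $x$ be a maximizer. If there is no such index, leave the loop.
3. Put $\tilde y_n=X_n^\top b+\dfrac{h}{\hat a_i(x)}\,\chi_i\Big(\dfrac{r_n-x}{h}\Big)$.
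4. With $\lambda=t/\sqrt{As}$, minimize $\frac1{2N}\sum_n(\tilde y_n-\mu-X_n^\top\beta)^2+\lambda\|\beta\|_1$ over $(\mu,\beta)$.
5. Let $b$ keep the $s$ entries of the minimizing $\beta$ that are largest in absolute value. Replace $t$ by $t/2$.

**Output:** $\hat\beta=b$ and the empirical distribution function $\hat F$ of $y_n-X_n^\top\hat\beta$.

---

For large $A$, a point farther than $Nh$ from every residual cannot pass a threshold. Step 2 therefore inspects $O(AN^2)$ points. Step 4 is an ordinary Lasso, so each round takes polynomial time in real arithmetic. All rounds use the same sample.

### 2.4 Related Work

Residual empirical processes in growing dimension were studied by Portnoy (1986) and Mammen (1996). Mammen showed that, when $P^2/N\to\infty$, the residuals of a misspecified likelihood fit are drawn toward the assumed law by more than the sampling error. Chen & Lockhart (2001) obtained the classical limit for least squares when $P^3\log^2P/N\to0$. They allow arbitrary fixed designs, but require a density with finite variance and bounded derivative. Chatterjee et al. (2015) treated adaptive Lasso residuals, and El Karoui & Purdom (2018) proposed deconvolving leave-one-out residuals. These works analyze particular estimators.

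The closest algorithm is that of Compton & Schramm (2026). Under symmetric unimodal errors of varying scale, they improve a coefficient estimate iteratively with localized scores. Their method succeeds once a fraction $(P/N)^{3/4}$ of the errors is small, up to logarithms. Our second score is similar in spirit, and $\tau_2$ comes from the same balance of signal and variance. Our target is the noise law, which may be skewed or multimodal. Step 3 is a one-step correction as in Bickel (1975), and Koyama et al. (2024) also iterate a Lasso on pseudo-responses.

The polynomial interpolation behind our smoothing inequality resembles the moment comparison of Wu & Yang (2020) for measures with $m$ atoms, where the power $1/(2m-1)$ also occurs. Our lower bounds use the null hypothesis of Diakonikolas et al. (2025), Legendre polynomials for moment matching as in Diakonikolas et al. (2017), and the sparse second-moment calculation of Ingster et al. (2010). The computational models are those of Feldman et al. (2017) and Kunisky et al. (2019). We know of no earlier result on how the efficient rate for the noise law depends on the number of modes.

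## 3 Theoretical Results

The constants $c,C$ depend at most on $K$, and $c_m,C_m$ may also depend on $m$. In Theorem 2 and its consequences, they may depend on $A$ as well.

### 3.1 Basic Properties of Densities with Few Modes

If $f$ is bounded with at most $m$ modes, its derivative $df$ is a finite signed measure with at most $J$ sign changes. The quantity $M(1)$ sees only the low frequencies of $df$. Because there are few sign changes, it nevertheless controls all smooth local test functions. Write $\|g\|_{C^J}:=\max_{0\le j\le J}\|g^{(j)}\|_\infty$.

**Proposition 1.** *Let $f$ be bounded with at most $m$ modes. If $g\in C^J(\mathbb R)$ is supported in an interval of length 2, then*

$$\Big|\int g\,df\Big|\le C_m\,M(1)\,\|g\|_{C^J}.$$

**Theorem 1.** *Let $f$ be bounded with at most $m$ modes. Let $W$ be independent of $e$, with $\mathbb EW=0$ and $\mathbb EW^2\le h^2$. Then, for every $w\in(0,1]$,*

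$$\sup_x|\mathbb P(e+W\le x)-F(x)|\le C_m\big\{w\,Q(h)+w^{2-2m}M(h)\big\}.\tag{2}$$

For $m=1$ we can let $w\to0$, and the blur is then controlled by the imbalance alone. Each further mode costs a factor $w^{-2}$.

### 3.2 Convergence Rate

When Algorithm 1 stops, $Q(h)$ is $O(\varepsilon^{1/2})$ and $M(h)$ is $O(\varepsilon^{3/4})$. Balancing the two terms of (2) gives the main upper bound.

**Theorem 2.** *Suppose that Assumption 1 holds and that $A\ge A_0$, where $A_0$ depends only on $K$. Let $f$ be bounded, $\|\beta^0\|_2\le R$, and $T\ge1+\log_2(ANR\|f\|_\infty)$. Put $\hat c:=(\mathbb EX)^\top(\beta^0-\hat\beta)$, which is zero for centered features. With probability at least $1-1/N$,*

$$\|\hat F(\cdot+\hat c)-F_N\|_\infty\le C\varepsilon^{1/2}.$$

*On the same event, if $f$ has at most $m$ modes,*

$$\|\hat F(\cdot+\hat c)-F_N\|_\infty\le C_m\,\varepsilon^{\gamma_m}.$$

The values of $R$ and $\|f\|_\infty$ affect only the number of rounds. Since $\varepsilon^{\gamma_m}=o(N^{-1/2})$ exactly when $N\varepsilon=o(N^{1/(4m-1)})$, we obtain the following.

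**Corollary 1.** *Consider a sequence of problems satisfying the conditions of Theorem 2, with centered features, at most $m$ modes, and fixed $K,A,m$. If*

$$s\log(N\vee P)=o\big(N^{1/(4m-1)}\big),$$

*then $\sqrt N\|\hat F-F_N\|_\infty\to0$ in probability. In particular, $\sqrt N\|\hat F-F\|_\infty$ converges to the Kolmogorov distribution, even if $F$ changes with $N$.*

### 3.3 Statistical Limit

In this subsection and the next, $X\sim\mathcal N(0,I_P)$ and $s^2<P$. Let $\Theta_m$ consist of the pairs $(\beta^0,F)$ such that $\|\beta^0\|_0\le s$, $\|\beta^0\|_2\le1$, $\|f\|_\infty\le1$, and $f$ has at most $m$ modes. Put

$$\underline\varepsilon:=\min\{1,\ s\log(P/s^2)/N\}.$$

For fixed $\eta\in(0,1/2)$, the quantities $\underline\varepsilon$ and $\varepsilon$ have the same order in the regime

$$s\le P^{1/2-\eta},\qquad N\le P^{1/\eta},\qquad\varepsilon\le1.\tag{3}$$

**Theorem 3.** *Every estimator $\tilde F$ satisfies*

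$$\sup_{\Theta_1}\mathbb E\|\tilde F-F\|_\infty\ge c\,\big(N^{-1/2}+\underline\varepsilon^{3/4}\big).$$

Hence, under (3), Algorithm 1 is minimax optimal on $\Theta_1$ up to a constant, using $O(\log N)$ Lasso fits. The next benchmark shows that the smaller exponents for $m\ge2$ are not due to a lack of information.

**Proposition 2.** *For standard normal features, an exhaustive search over $s$-sparse vectors gives an estimator with $\|\tilde F-F_N\|_\infty\le C\varepsilon^{3/4}$ with probability at least $1-1/N$, whatever the number of modes.*

### 3.4 Computational Limit

A statistical query algorithm adaptively submits functions $\varphi(X,y)\in[0,1]$. The oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\mathbb E\varphi$.

**Theorem 4.** *Let $m\ge1$, $X\sim\mathcal N(0,I_P)$ and $s^2<P$.*

*(a) Let $n\ge1$, and let $j$ be an integer with $1\le j\le s/2$. Suppose that a randomized algorithm makes at most $c_m(P/s^2)^j/n$ queries to $\mathrm{VSTAT}(n)$ and returns $\tilde F$. Then, for some element of $\Theta_m$ and some valid oracle, with probability at least $1/4$,*

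$$\|\tilde F-F\|_\infty\ge c_m\min\Big\{1,\frac{s}{jn}\Big\}^{\gamma_m}.$$

*(b) There are elements $(0,F_0)$ and $(\beta_S,F_1)$ of $\Theta_m$, indexed by the supports $S$ of size $s$, such that $\|F_0-F_1\|_\infty\ge c_m\underline\varepsilon^{\gamma_m}$ and the following holds. Let $\mathbb E_0$ refer to $N$ observations from $(0,F_0)$, and let $\mathbb E_1$ refer to $N$ observations from $(\beta_S,F_1)$ with $S$ uniformly random. Let $p$ be a polynomial in the features of degree at most $\frac s8\log_2(P/s^2)$, whose coefficients are arbitrary square-integrable functions of the responses. Then*

$$|\mathbb E_1p-\mathbb E_0p|\le2(s^2/P)^{1/8}\sqrt{\mathrm{Var}_0\,p}.$$

Under (3), a fixed $j$ covers any given polynomial number of queries once $s$ is large. With $n=N$, part (a) matches Theorem 2 up to the factor $(\log P)^{\gamma_m}$. With $n=N/\log P$, which is the accuracy that $N$ observations guarantee for polynomially many means simultaneously, it matches up to a constant.

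Part (b) also matches up to a constant. An estimator with error below $\frac12\|F_0-F_1\|_\infty$ would distinguish the two hypotheses. Yet polynomials cannot separate them until the degree is of order $s\log P$, the logarithm of the number of supports.

## 4 Application to Mode-Invariant Skew Noise

The noise density of Koyama et al. (2024) is $\sigma^{-1}\phi(r_\alpha(z/\sigma))$, where $\phi$ is the standard normal density and $r_\alpha$ is increasing with $r_\alpha(0)=0$. It has one mode and is bounded by $1/\sigma$.

For centered features satisfying Assumption 1, Theorem 2 therefore gives

$$\mathbb E\|\hat F-F\|_\infty\le C\big(N^{-1/2}+\varepsilon^{3/4}\big)$$

after $O(\log(2+NR/\sigma))$ Lasso fits. The bound is uniform over all scales, all skewness parameters and all choices of $r_\alpha$. It also holds when $\phi$ is replaced by a $t$ density, a noise family that those authors proposed for future study.

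If $s\log(N\vee P)=o(N^{1/3})$, Corollary 1 justifies the usual Kolmogorov band around $\hat F$. Rejecting a skew family when none of its translates lies in the band then gives a test of asymptotic level at most the nominal one.

Ordinary held-out residuals can be much less accurate. With standard normal features and coefficient error $d$, they have the law of $e+dZ$, where $Z\sim\mathcal N(0,1)$. In the half-normal limit $\alpha\to\infty$ we have $F(0)=0$, whereas

$$\mathbb P(e+dZ\le0)\ge\mathbb P(Z\le-1)F(d)\ge c\min\{1,d/\sigma\}.$$

A fit with $d$ of order $\sigma\varepsilon^{1/2}$ thus leaves a bias of order $\varepsilon^{1/2}$.

## 5 Conclusion

Under a well-conditioned sub-Gaussian design, an iterated Lasso learns the distribution of noise with a bounded $m$-modal density at the rate $N^{-1/2}+\varepsilon^{\gamma_m}$, up to translation. For normal features in the regime (3), this is minimax optimal when $m=1$ and meets the statistical query and low-degree limits for every $m$. The single mode assumed in modal regression therefore has a computational benefit in addition to its interpretive one.

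The computational lower bounds concern two restricted models, not all polynomial-time algorithms. We have not determined the efficient rates for $s\ge\sqrt P$, or the growth of $C_m$ with $m$. The method takes an upper bound on the sparsity as an input, and we have not evaluated it numerically.

## A Proofs of Proposition 1 and Theorem 1

### A.1 Proof of Proposition 1

Write $M=M(1)$. By translation, we may assume that $g$ is supported in $[-1,1]$.

*Low frequencies.* Integration by parts gives $|\int\psi(z-x)\,df(z)|\le M$ for every $x$. Take a smooth function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$, and divide it by the Fourier transform of $\psi$. The quotient is $C^2$ with compact support, so it is the Fourier transform of some $\kappa\in L^1$.

If a continuous $\ell\in L^1$ has its Fourier transform supported in $[-1,1]$, then $\ell=\ell*\kappa*\psi$. Consequently

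$$\Big|\int\ell\,df\Big|\le\|\kappa\|_1\|\ell\|_1M.\tag{4}$$

Let $q=J+3$, which is even, and put $\omega(z):=\{\sin(z/q)/(z/q)\}^q$. This function is nonnegative, positive on $[-1,1]$, and at most $C_m(1+|z|)^{-J-3}$. Its Fourier transform is supported in $[-1,1]$. Hence (4) applies to the product of $\omega$ with any polynomial of degree at most $J$.

*Interpolation at the sign changes.* Define

$$\pi_0(z):=\prod_{|z_i|\le2}(z_i-z),\qquad\pi_1(z):=\prod_{|z_i|>2}\frac{z_i-z}{|z_i|},$$

and let $J_0\le J$ be the degree of $\pi_0$. The product $\pi_0\pi_1$ has the sign of $df$ between the points $z_i$ and vanishes at them. Therefore

$$|\pi_0\pi_1|\,|df|=\pi_0\pi_1\,df.\tag{5}$$

On $[-1,1]$, each factor of $\pi_1$ has modulus in $[1/2,3/2]$ and slope at most $1/2$ in modulus. So $\tilde g:=g/(\pi_1\omega)$, extended by zero, satisfies $\|\tilde g\|_{C^J}\le C_m\|g\|_{C^J}$.

Let $L$ be the polynomial of degree less than $J_0$ that interpolates $\tilde g$ at the zeros of $\pi_0$, counted with multiplicity. Put $L=0$ if $J_0=0$. A divided difference of order $j$ is at most $\|\tilde g^{(j)}\|_\infty/j!$ in modulus. Newton's formula thus gives, for all real $z$,

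$$|L(z)|\le C_m\|g\|_{C^J}(1+|z|)^{J_0},\qquad|\tilde g(z)-L(z)|\le C_m\|g\|_{C^J}|\pi_0(z)|.$$

Since $g=L\pi_1\omega+(\tilde g-L)\pi_1\omega$, identity (5) yields

$$\Big|\int g\,df\Big|\le\Big|\int L\pi_1\omega\,df\Big|+C_m\|g\|_{C^J}\int\pi_0\pi_1\omega\,df.$$

Because $|\pi_1(z)|\le(1+|z|)^{J-J_0}$, we have $\|L\pi_1\omega\|_1\le C_m\|g\|_{C^J}$ and $\|\pi_0\pi_1\omega\|_1\le C_m$. Applying (4) to both integrals finishes the proof. ∎

### A.2 Proof of Theorem 1

By scaling, take $h=1$. Fix a smooth even probability density $\zeta$ supported in $[-1,1]$, and let $\zeta_w(z)=\zeta(z/w)/w$. Put

$$g(z):=\int(z-u)_+\{\zeta_w(u)-\zeta(u)\}\,du .$$

The two densities have the same mass and mean, so $g$ is supported in $[-1,1]$. Moreover $g''=\zeta_w-\zeta$ and $\|g\|_{C^J}\le C_mw^{1-J}$. Two integrations by parts give $F*\zeta_w-F*\zeta=g*df$. Also $(F*\zeta)''=\zeta*df$. Proposition 1 now shows that

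$$\|F*\zeta_w-F*\zeta\|_\infty\le C_mw^{1-J}M(1),\qquad\|(F*\zeta)''\|_\infty\le C_mM(1).$$

Monotonicity of $F$ gives

$$(F*\zeta_w)(x-w)\le F(x)\le(F*\zeta_w)(x+w).$$

The function $F*\zeta$ is Lipschitz with constant $CQ(1)$. Hence

$$\|F-F*\zeta\|_\infty\le CwQ(1)+C_mw^{1-J}M(1).$$

Finally, Taylor's formula for $F*\zeta$, with $\mathbb EW=0$ and $\mathbb EW^2\le1$, gives

$$|\mathbb EF(x-W)-F(x)|\le2\|F-F*\zeta\|_\infty+\tfrac12\|(F*\zeta)''\|_\infty .$$

Since $1-J=2-2m$, this proves (2). ∎

## B Uniform Deviation Bounds

Write $\mathbb E_N$, $\mathrm{Var}_N$ and $\mathrm{Cov}_N$ for the empirical mean, variance and covariance. Below, $\mathbb E$ integrates over a fresh pair $(X,e)$ with all other quantities held fixed.

For a vector $v$, put $W=X^\top v$ and $r=e+W$. Let $G_v$ and $\hat G_v$ be the true and empirical distribution functions of $r$. Let $\|u\|_*:=\|u\|_2+\|u\|_1/\sqrt s$. Let $\mathcal A$ be the class of intersections of at most three open or closed half-spaces in the variables $(X,e)$, each involving at most $2s$ features.

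**Proposition 3.** *Suppose that Assumption 1 holds, $\mathbb EX=0$ and $\varepsilon\le1$. There is an event $\mathcal J$ of probability at least $1-1/N$ on which the following statements hold. They hold simultaneously for all $2s$-sparse $v$, all $x\in\mathbb R$, all $h>0$, and $U=1$ or $U=X^\top u$ with $u$ any $s$-sparse unit vector.*

*(i) For all $D\in\mathcal A$, $|(\mathbb E_N-\mathbb E)1_D|\le C_0(\sqrt{\varepsilon\,\mathbb P(D)}+\varepsilon)$, where $C_0$ is universal.*

*(ii) $\|G_v-F\|_\infty\le CQ(\|v\|_2)$, and*

$$\|(\hat G_v-F_N)-(G_v-F)\|_\infty\le C\big(\sqrt{\varepsilon Q(\|v\|_2)}+\varepsilon\big).$$

*(iii) Both $|(\mathbb E_N-\mathbb E)U|$ and $|(\mathbb E_N-\mathbb E)[U\Psi(\frac{r-x}h)]|$ are at most $C\sqrt\varepsilon$. For $g\in\{\psi,\psi'\}$,*

$$\big|(\mathbb E_N-\mathbb E)\big[Ug\big(\tfrac{r-x}h\big)\big]\big|\le C\big(\sqrt{\varepsilon Q(h)}+\varepsilon^{3/4}\big).$$

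*(iv) For all $u,u'\in\mathbb R^P$,*

$$|\mathrm{Cov}_N(X^\top u,X^\top u')-\mathbb E[X^\top u\,X^\top u']|\le C\sqrt\varepsilon\,\|u\|_*\|u'\|_* .$$

*Proof.* (i) We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose that a class picks out at most $\mathsf S$ subsets of any $2N$ points. Then, with probability at least $1-2\delta$, every member $D$ satisfies

$$|(\mathbb E_N-\mathbb E)1_D|\le2\sqrt{\max\{\mathbb E_N1_D,\mathbb P(D)\}\,\log(4\mathsf S/\delta)/N}.$$

For $\mathcal A$, Sauer's lemma gives $\mathsf S\le\{P^{2s}(2N+1)^{2s+2}\}^3$, so $\log\mathsf S\le CN\varepsilon$. Take $\delta=1/(6N)$ and solve the resulting quadratic inequality.

(ii) The difference $1\{r\le x\}-1\{e\le x\}$ equals $1\{r\le x<e\}-1\{e\le x<r\}$. Both sets belong to $\mathcal A$. Conditioning on $X$ shows that each has probability at most $\mathbb EQ(|W|)\le CQ(\|v\|_2)$. Now apply (i).

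(iii) Taking a $1/2$-net on each support gives a set $\mathcal N$ of at most $(5P)^s$ vectors of norm at most 2, whose convex hull contains every $s$-sparse unit vector. Put $z_0=\varepsilon^{-1/4}$. For $u\in\mathcal N$ and $U=X^\top u$,

$$\mathbb E\exp\{(|U|-z_0)_+\}\le1+z_0^{-4}\,\mathbb E[U^4\exp|U|]\le1+C\varepsilon .$$

Chernoff's bound, a union bound and convexity in $u$ show that, with probability at least $1-1/(3N)$,

$$\mathbb E_N(|X^\top u|-z_0)_+\le C\varepsilon\quad\text{for all $s$-sparse unit }u.$$

The corresponding expectation is also at most $C\varepsilon$.

Let $I$ be an interval, possibly unbounded, and set $Q(\infty)=1$. The sets $\{\pm U>z\}\cap\{r\in I\}$ belong to $\mathcal A$. By independence, their probabilities are at most $Q(|I|)\mathbb P(|U|>z)$. Integrating (i) over $0<z<z_0$ and adding the tail bound gives

$$|(\mathbb E_N-\mathbb E)[U1\{r\in I\}]|\le C\big(\sqrt{\varepsilon Q(|I|)}+\varepsilon^{3/4}\big).\tag{6}$$

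For $U=1$, this follows directly from (i).

Taking $I=\mathbb R$, and writing $\Psi$ as a mixture of indicators of half-lines, proves the first two bounds of (iii). For $g\in\{\psi,\psi'\}$ we have $\int g'=0$, so

$$g(y)=\int g'(z)\big(1\{z<y\}-1\{0<y\}\big)\,dz .$$

As a function of $y$, the bracket is plus or minus the indicator of an interval of length $|z|$. The last bound follows from (6), since $Q(|z|h)\le(1+|z|)Q(h)$ and $|g'(z)|\le C(1+|z|)^{-4}$.

(iv) Products of sub-Gaussian variables are sub-exponential. Bernstein's inequality and a union bound over $\mathcal N^2$ give

$$|(\mathbb E_N-\mathbb E)[X^\top u\,X^\top u']|\le C\sqrt\varepsilon$$

on $\mathcal N^2$, with probability at least $1-1/(3N)$. By bilinearity and (iii), claim (iv) holds for $s$-sparse unit vectors. For general $u$, sort its entries by absolute value and cut them into consecutive blocks $u_k$ of size $s$. Then $\sum_k\|u_k\|_2\le\|u\|_*$. Doing the same for $u'$ and using bilinearity proves (iv). ∎

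## C Proof of Theorem 2

If $\varepsilon>A^{-4}$, both bounds are trivial because the distance is at most one. Assume $\varepsilon\le A^{-4}$.

We may also assume $\mathbb EX=0$. Indeed, centering the features shifts all residuals of a round by $(\mathbb EX)^\top(\beta^0-b)$ and leaves covariances unchanged. The proof uses only the mesh of the grid, not its position.

We work on $\mathcal J$. In Steps 1–3, constants do not depend on $A$, and $A$ is taken large in terms of $K$. We show by induction that every round starts with

$$v:=\beta^0-b\ \text{ being $2s$-sparse},\qquad\|v\|_2\le t.$$

This is true in the first round.

**Step 1: the two tests.** Define

$$a_i(x):=\mathbb E\chi_i'\big(\tfrac{e-x}h\big),\qquad M_i:=\|a_i\|_\infty,\qquad\hat M_i:=\max_{x\in t\mathbb Z}|\hat a_i(x)|.$$

Then $cQ(h)\le M_1\le h\|f\|_\infty$ and $M_2=M(h)$. The Fourier transform of $a_i$ is supported in $[-4/h,4/h]$. Bernstein's inequality for band-limited functions therefore gives

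$$\|a_i'\|_\infty\le4M_i/h.\tag{7}$$

In particular $M_2\le4M_1$, since $a_2=-ha_1'$.

We claim that, whenever the algorithm examines test $i$,

$$\big|(\mathbb E_N-\mathbb E)\chi_i'\big(\tfrac{r-x}h\big)\big|+\big|(\mathbb E_N-\mathbb E)\big[U\chi_i\big(\tfrac{r-x}h\big)\big]\big|\le\frac{C\tau_i}{A^2}\tag{8}$$

for all $x$ and all $U$ as in Proposition 3.

We first record what (8) implies. We have $\mathbb E\chi_i'(\frac{r-x}h)=\mathbb Ea_i(x-W)$ and $\mathbb E|W|\le Ct$, and the grid has mesh $t=h/A$. Thus (7) and (8) give

$$\|\hat a_i-a_i\|_\infty+|\hat M_i-M_i|\le C\Big(\frac{M_i}A+\frac{\tau_i}{A^2}\Big),\qquad M_i\le2\max\{\hat M_i,\tau_i\}.\tag{9}$$

For $i=1$, (8) follows from Proposition 3(iii), since $\sqrt\varepsilon=\tau_1/A^2$. Test 2 is examined only if $\hat M_1<\tau_1$. In that case (9) with $i=1$ gives $Q(h)\le CA^2\sqrt\varepsilon$. Proposition 3(iii) then bounds the left side of (8) by $CA\varepsilon^{3/4}=C\tau_2/A^2$. This proves the claim.

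**Step 2: the pseudo-responses.** Suppose that test $i$ is passed at $x$, and write $\hat a=\hat a_i(x)$. By (9),

$$|\hat a|\ge\tau_i,\qquad M_i\le2|\hat a|,\qquad|a_i(x)/\hat a-1|\le C/A.\tag{10}$$

Put $V=\chi_i(\frac{r-x}h)$ and $\xi=\tilde y-X^\top\beta^0=hV/\hat a-W$. Let $U=X^\top u$, with $u$ an $s$-sparse unit vector.

The function $z\mapsto\mathbb E\chi_i(\frac{e+z-x}h)$ has derivative $a_i(x)/h$ at zero. By (7), its second derivative is at most $4M_i/h^2$ in modulus. Independence and $\mathbb EU=0$ give

$$\Big|\mathbb E[UV]-\frac{a_i(x)}h\mathbb E[UW]\Big|\le\frac{CM_it^2}{h^2}.\tag{11}$$

Next, $|\mathbb E_NU|\le C\sqrt\varepsilon$. For $i=1$ we have $0\le\mathbb E_NV\le1$. For $i=2$ we have $0\le\mathbb E_NV=\hat a_1(x)<\tau_1$. Since $\varepsilon^{1/4}\le1/A$, in both cases $|\mathbb E_NU\,\mathbb E_NV|\le C\tau_i/A^2$. Together with (8), this gives

$$|\mathrm{Cov}_N(U,V)-\mathbb E[UV]|\le C\tau_i/A^2.$$

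Combining this with (10), (11) and Proposition 3(iv), we obtain

$$|\mathrm{Cov}_N(U,\xi)|\le C\Big(\frac h{A^2}+\frac{t^2}h+\frac tA+t\sqrt\varepsilon\Big)\le\frac{Ct}A\le\frac{\lambda\sqrt s}2.\tag{12}$$

**Step 3: the Lasso halves the error.** Let $\beta^0+\Delta$ be the Lasso solution. By (12) and the block decomposition of Appendix B,

$$\mathrm{Cov}_N(X^\top\Delta,\xi)\le\tfrac12\lambda\sqrt s\,\|\Delta\|_*.$$

Sparsity of $\beta^0$ gives $\|\beta^0\|_1-\|\beta^0+\Delta\|_1\le2\sqrt s\|\Delta\|_2-\|\Delta\|_1$. We minimize over the intercept and compare the objective at $\beta^0+\Delta$ with its value at $\beta^0$. The result is

$$\tfrac12\mathrm{Var}_N(X^\top\Delta)\le\tfrac52\lambda\sqrt s\,\|\Delta\|_2-\tfrac12\lambda\|\Delta\|_1 .$$

Hence $\|\Delta\|_*\le6\|\Delta\|_2$. Proposition 3(iv) and $\sqrt\varepsilon\le A^{-2}$ then give $\mathrm{Var}_N(X^\top\Delta)\ge\|\Delta\|_2^2/(2K^2)$. It follows that

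$$\|\Delta\|_2\le10K^2t/\sqrt A\le t/4.$$

The new $b$ is a nearest $s$-sparse vector to $\beta^0+\Delta$, so $\|b-\beta^0\|_2\le2\|\Delta\|_2\le t/2$. This completes the induction.

If round $T$ is reached, then $M_1\le h\|f\|_\infty\le1/N\le\varepsilon^{3/4}$ and $M_2\le4\varepsilon^{3/4}$. By (9), both tests fail. Thus the algorithm always ends in a round in which both tests fail.

**Step 4: the final round.** From now on, constants may depend on $A$. In the final round, (9) gives

$$Q(h)\le C\varepsilon^{1/2},\qquad M(h)\le C\varepsilon^{3/4}.$$

Also $\|v\|_2\le t\le h$ and $\mathbb EW^2\le K^2t^2\le h^2$. Since $\hat F=\hat G_v$, Proposition 3(ii) yields

$$\|\hat F-F_N\|_\infty\le\|G_v-F\|_\infty+C\varepsilon^{3/4}\le C\varepsilon^{1/2}.$$

If $f$ has at most $m$ modes, apply Theorem 1 with $w=\varepsilon^{1/(4J)}$. Both terms of (2) are then $O(\varepsilon^{1/2+1/(4J)})$, so $\|G_v-F\|_\infty\le C_m\varepsilon^{\gamma_m}$. As $\gamma_m\le3/4$, the second bound follows. ∎

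## D A Hard Pair of Noise Distributions

Let $f_*(z):=\frac14\exp\{-(|z|-1)_+\}$. Let $g$ equal the Legendre polynomial of degree $J-1=2m-2$ on $[-1,1]$, and zero elsewhere. Then $|g|\le1$, $g(\pm1)=1$, and $g$ is orthogonal to all polynomials of degree less than $J-1$. For $0<t\le1$, set

$$(\theta,w):=\begin{cases}(t^{1/2},\ t),&m=1,\\(1,\ t^{1+1/(2J)}),&m\ge2.\end{cases}$$

In both cases,

$$w\le t,\qquad\theta(w/t)^J=t^{1/2},\qquad\theta w=t^{2\gamma_m}.\tag{13}$$

Let $\phi_t$ be the $\mathcal N(0,t^2)$ density, and define

$$f_1(z):=\nu^{-1}\Big\{f_*(z)+\frac\theta8\,g(z/w)\Big\},\qquad f_0:=f_1*\phi_t,$$

where $\nu\in[1,5/4]$ is the normalizing constant. Let $F_0,F_1$ be the corresponding distribution functions.

Let $H_k$ be the Hermite polynomials, orthonormal for $Z\sim\mathcal N(0,1)$. Put

$$b_k(y):=\mathbb E[f_1(y-tZ)H_k(Z)],\qquad\Lambda(\rho):=\sum_{k\ge1}\rho^k\int\frac{b_k(y)^2}{f_0(y)}\,dy .$$

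**Proposition 4.** *For $t\le c_m$, both $f_0$ and $f_1$ are bounded by one and have at most $m$ modes. Moreover,*

$$\|F_0-F_1\|_\infty\ge c_mt^{2\gamma_m},\qquad\Lambda(1/2)\le C_mt^2,\qquad\Lambda(1)\le C(t^2+\theta^2w).$$

*Proof.* The bound by one is immediate. For $m=1$, the density $f_1$ is nondecreasing to the left of zero and nonincreasing to its right. For $m\ge2$, its turning points are $\pm w$ and the $2m-3$ critical points of $g(\cdot/w)$ in $(-w,w)$, which makes $J$ points. Convolution with a normal density does not increase the number of sign changes (Karlin, 1968). Applying this to $df_1$ shows that $f_0$ also has at most $m$ modes.

*Separation.* On $[-w,w]$ we have $f_* *\phi_t\le1/4=f_*$. Hence, on this interval,

$$f_1-f_0\ge\frac\theta{8\nu}\big\{g(\cdot/w)-g(\cdot/w)*\phi_t\big\}.$$

For $m=1$, the expression in braces is at least $\mathbb P(|Z|>1)$. For $m\ge2$, we have $g\ge1/2$ on $[1-c_m,1]$, and $|g(\cdot/w)*\phi_t|\le w/t\le1/4$ for small $t$. So the two laws differ by at least $c_m\theta w$ on some interval, and (13) gives the first bound.

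*The background.* Split $\nu b_k=b_k^*+b_k^g$ according to the two terms of $f_1$. Since $\log f_*$ is 1-Lipschitz and $f_1\ge f_*/4$, we have $f_0\ge cf_*$. The Lipschitz property also gives

$$\sum_{k\ge1}b_k^*(y)^2=\mathrm{Var}\,f_*(y-tZ)\le f_*(y)^2\,\mathbb E(\exp(t|Z|)-1)^2\le Ct^2f_*(y)^2 .$$

This part contributes at most $Ct^2$ to $\Lambda(1)$, and hence to $\Lambda(1/2)$.

*The perturbation.* By Parseval's identity,

$$\sum_k\int\frac{(b_k^g)^2}{f_*}\le\theta^2\int g(z/w)^2\,\mathbb E\frac1{f_*(z+tZ)}\,dz\le C\theta^2w .$$

This proves the bound on $\Lambda(1)$. For $\Lambda(1/2)$, write

$$b_k^g(y)=\frac\theta{8t}\int g(z/w)\,(H_k\phi)\Big(\frac{y-z}t\Big)\,dz .$$

Expand $H_k\phi$ around $y/t$. The terms of degree less than $J-1$ in $z$ integrate to zero. To bound the remainder, use $(H_k\phi)'=-\sqrt{k+1}\,H_{k+1}\phi$ and Cramér's inequality $|H_k(x)|\le1.09\exp(x^2/4)$. Since $w\le t$, we obtain

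$$|b_k^g(y)|\le C\theta(w/t)^J(k+J)^{J/2}\exp\{-y^2/(8t^2)\}.$$

By (13), $\int(b_k^g)^2/f_*\le Ct^2(k+J)^J$. Summing against $2^{-k}$ finishes the proof. ∎

## E Proofs of Theorems 3 and 4

For a support $S$ of size $s$, let $\beta_S=t\,1_S/\sqrt s$ and $Z_S=X^\top1_S/\sqrt s$. Under the null $(0,F_0)$, the variables $X$ and $y$ are independent. The likelihood ratio of one observation from $(\beta_S,F_1)$ is

$$L_S=\frac{f_1(y-tZ_S)}{f_0(y)}=\sum_{k\ge0}\frac{b_k(y)}{f_0(y)}H_k(Z_S),\qquad b_0=f_0 .$$

With $\rho:=|S\cap S'|/s$, orthogonality gives

$$\mathbb E_0[L_SL_{S'}]=1+\Lambda(\rho).\tag{14}$$

The series $\Lambda$ has nonnegative coefficients and no constant term. So $\Lambda(\rho)\le\rho\Lambda(1)$ on $[0,1]$, and $\Lambda(\rho)\le2\rho\Lambda(1/2)$ on $[0,1/2]$.

Put $B=P/s^2$. For fixed $S$ and uniform $S'$, we have $\mathbb E\binom{|S\cap S'|}{j}\le\binom sj(s/P)^j$. Consequently, for integers $j\ge1$ and real $z\ge1$,

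$$\mathbb P(|S\cap S'|\ge j)\le B^{-j},\qquad\mathbb E\,z^{|S\cap S'|}\le\exp(z/B).\tag{15}$$

Let $\bar L:=\mathbb E_S\prod_{n=1}^NL_S(X_n,y_n)$, with $S$ uniform.

### E.1 Proof of Theorem 3

For $m=1$ we have $\theta^2w=t^2$, so $\Lambda(1)\le Ct^2$. Choose $t^2=c\,\underline\varepsilon$ with $c$ so small that $N\Lambda(1)\le s\log B$. By (14) and (15),

$$\mathbb E_0\bar L^2=\mathbb E(1+\Lambda(\rho))^N\le\mathbb E\,B^{|S\cap S'|}\le\exp(1).$$

The Kullback–Leibler divergence of the mixture from the null is therefore at most one. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-1)$. Apply this to the test that selects whichever of $F_0,F_1$ is closer to $\tilde F$. Proposition 4 gives a risk of at least $ct^{3/2}$, which is of order $\underline\varepsilon^{3/4}$.

The same argument with $\beta^0=0$ and the noise laws $\mathcal N(0,1)$ and $\mathcal N(N^{-1/2},1)$ gives the bound $cN^{-1/2}$. ∎

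### E.2 Proof of Theorem 4(a)

Choose $t^2=c_m\min\{1,s/(jn)\}$, so that $\Lambda(j/s)\le1/(4n)$. Fix a query $\varphi$, with mean $p_0$ under the null and mean $p_S$ under $(\beta_S,F_1)$. Put $d_0:=\sqrt{p_0(1-p_0)/(2n)}$.

If $d:=|p_S-p_0|\le d_0$, then $p_0$ is a valid answer under $(\beta_S,F_1)$. Indeed, $2nd^2\le p_S(1-p_S)+d$, so either $d\le1/n$ or $nd^2\le p_S(1-p_S)$.

Let $\mathcal E=\{S:p_S-p_0>d_0\}$ and $\pi=\mathbb P(S\in\mathcal E)$. If $p_0\in\{0,1\}$, then $\pi=0$ by absolute continuity. Otherwise, the Cauchy–Schwarz inequality and (14) give

$$\pi^2d_0^2\le\Big(\mathbb E_0\big[(\varphi-p_0)\,\mathbb E_S\{(L_S-1)1_{\mathcal E}(S)\}\big]\Big)^2\le p_0(1-p_0)\,\mathbb E\big[\Lambda(\rho)1_{\mathcal E}(S)1_{\mathcal E}(S')\big].$$

Split the last expectation according to whether $|S\cap S'|\le j$. Using (15) and $\Lambda(1)\le C$, we get

$$\frac{\pi^2}{2n}\le\frac{\pi^2}{4n}+C\pi B^{-j}.$$

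Hence $\pi\le CnB^{-j}$. The same bound holds for $\{S:p_S-p_0<-d_0\}$.

Run the algorithm with the exact null answers. Its queries and output then do not depend on $S$. By a union bound over the queries, all the answers are also valid for $(\beta_S,F_1)$ with probability at least $1/2$, taken over $S$ and the internal randomness.

Let $\delta=\|F_0-F_1\|_\infty$. If the output is at distance at least $\delta/2$ from $F_0$ with probability at least $1/4$, the null proves the claim. Otherwise, with probability at least $1/4$, the answers are valid for $(\beta_S,F_1)$ and the output is at distance at least $\delta/2$ from $F_1$. Some fixed $S$ attains this probability, for the oracle that returns $p_0$ whenever it may. Proposition 4 gives $\delta\ge c_mt^{2\gamma_m}$. ∎

### E.3 Proof of Theorem 4(b)

Choose $t^2=c_m\underline\varepsilon$, so that $N\Lambda(1/2)\le\frac s8\log B$. Proposition 4 gives the stated separation. Let $D=\lfloor\frac s8\log_2B\rfloor$, and let $\bar L_{\le D}$ be the orthogonal projection of $\bar L$, under the null, onto the statistics in the theorem.

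This projection keeps the Hermite terms of total degree at most $D$. Therefore

$$\mathbb E_0\bar L_{\le D}^2=\mathbb E\,\Gamma(\rho),$$

where $\Gamma$ is the power series $(1+\Lambda)^N$ truncated at degree $D$. Its coefficients are nonnegative. For $\rho\le1/2$,

$$\Gamma(\rho)\le\exp\{2\rho N\Lambda(1/2)\}\le B^{|S\cap S'|/4}.$$

For $1/2<\rho\le1$,

$$\Gamma(\rho)\le2^D\Gamma(1/2)\le B^{s/4}.$$

By (15), the second case has probability at most $B^{-s/2}$, and

$$\mathbb E_0\bar L_{\le D}^2-1\le\exp(B^{-3/4})-1+B^{-s/4}\le3B^{-1/4}.$$

Finally, $\mathbb E_1p-\mathbb E_0p=\mathbb E_0[(\bar L_{\le D}-1)(p-\mathbb E_0p)]$, and the Cauchy–Schwarz inequality gives the result. ∎

## F Proof of Proposition 2

We may assume $\varepsilon\le1$. Let $\hat F_b$ be the empirical distribution function of $y_n-X_n^\top b$. Let $\mathcal B$ be the set of $s$-sparse $b$ such that

$$\big|\mathbb E_N[\mathrm{sgn}(X^\top u)\,1\{y-X^\top b\le x\}]\big|\le4C_0\sqrt\varepsilon$$

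for all $x$ and all $2s$-sparse $u$. Choose $\tilde\beta\in\mathcal B$ to minimize

$$\mathcal D(b):=\max_{b'\in\mathcal B}\|\hat F_{b'}-\hat F_{2b-b'}\|_\infty,$$

and return $\tilde F=\hat F_{\tilde\beta}$. The extrema are attained because the distances are multiples of $1/N$. If $\mathcal B$ is empty, take $\tilde\beta=0$.

Work on $\mathcal J$. Proposition 3(i) shows that $\beta^0\in\mathcal B$. For any other $b\in\mathcal B$, take $u=v=\beta^0-b$. Since $W=X^\top v$ is symmetric, the same proposition gives

$$\tfrac12\,\mathbb E[F(x+|W|)-F(x-|W|)]\le8C_0\sqrt\varepsilon\quad\text{for all }x.$$

The event $|W|>\|v\|_2$ has constant probability, so $Q(\|v\|_2)\le C\sqrt\varepsilon$. The deviation in Proposition 3(ii) is thus at most $C\varepsilon^{3/4}$ for each of $v$, $-v$ and $2v$.

Since $G_v=G_{-v}$, it follows that $\mathcal D(\beta^0)\le C\varepsilon^{3/4}$. Now let $v=\beta^0-\tilde\beta$. If $v=0$, then $\tilde F=F_N$. Otherwise, taking $b'=\beta^0$ gives

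$$\|F_N-\hat G_{2v}\|_\infty\le\mathcal D(\tilde\beta)\le\mathcal D(\beta^0),$$

and hence $\|G_{2v}-F\|_\infty\le C\varepsilon^{3/4}$.

Put $q(\xi)=\exp(-\xi^2/2)$. The function

$$\frac{1-q}{1-q^4}=\frac1{1+q+q^2+q^3}$$

equals one plus a Schwartz function, so it is the Fourier transform of a fixed finite signed measure. Convolving $G_{2v}-F$ with the dilation of this measure by $\|v\|_2$ produces $G_v-F$. Therefore $\|G_v-F\|_\infty\le C\varepsilon^{3/4}$. One more application of Proposition 3(ii) gives $\|\tilde F-F_N\|_\infty\le C\varepsilon^{3/4}$. ∎
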